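# A Short Proof of the Fine-Level Wavelet Threshold for Weibull-Type Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu (1999) stated that, for i.i.d. regression noise with tails of type $\exp(-Ax^\beta)$ and $n=2^J$ observations, the optimal wavelet threshold on level $k$ is the largest filter weight times $(\log n/A)^{1/\beta}$. In that generality the statement is false. We give a short elementary proof of a corrected version for compactly supported wavelets. For $\beta\le1$, Wu's formula holds simultaneously on the levels with $2^{J-k}=o((\log n)^{2/\beta-1})$. For $\beta>1$, provided the left tail also has a rate, it holds on the levels with $2^{J-k}=o(\log n)$ once the largest weight is replaced by a dual norm. If the rescaled filters are bounded, the formula is too small outside these ranges, so under these assumptions no valid case is lost. No extreme value theory or point processes are used.

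## 1. Introduction

Consider the regression model
$$y_t=f(x_t)+\epsilon_t,\qquad t=1,\dots,n,\quad n=2^J,$$
with i.i.d. errors of mean zero and variance $\sigma^2$. Wavelet shrinkage transforms the data, thresholds the detail coefficients, and transforms back. For Gaussian errors, Donoho and Johnstone [6, 7] use the threshold $\sigma\sqrt{2\log n}$, which is asymptotically the smallest one that removes pure noise. For other errors the answer depends on the level and on the wavelet; see Gao [9], Neumann and von Sachs [11], and Averkamp and Houdré [2, 3].

We use a periodized orthonormal wavelet transform with filters of length $S$. Level $k$, for $0\le k<J$, has $n_k=2^k$ detail coefficients $\theta_{i,k}+Z_{i,k}$. Put $d_k=2^{J-k}$. Then
$$Z_{i,k}=\sum_t w_k(t-id_k)\,\epsilon_t,\qquad 0\le i<n_k, \tag{1}$$
where indices are taken modulo $n$, $\|w_k\|_2=1$, and $w_k$ is supported on at most $Sd_k$ consecutive indices. Write $M_k=\max_i|Z_{i,k}|$.

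We assume throughout that, for some $A,\beta>0$,
$$\log P(\epsilon>x)\sim\log P(|\epsilon|>x)\sim-Ax^\beta\qquad(x\to\infty). \tag{2}$$
This covers the tails $Kx^\alpha e^{-Ax^\beta}$ of Wu [14] under the tail balance condition used there. For $\beta>1$ the answer also depends on the left tail, and in that case we assume as well that
$$-x^{-\beta}\log P(\epsilon<-x)\to A'\in[A,\infty],\qquad\text{and set }\tau=(A/A')^{1/\beta}. \tag{3}$$
Thus $\tau=1$ for symmetric noise, and $\tau=0$ for noise bounded below.

Theorem 1 of [14] asserts that the optimal threshold is
$$\mu_k=\|w_k\|_\infty\,(\log n/A)^{1/\beta}. \tag{4}$$
Optimality means that $M_k/\mu_k\to1$ in probability; see (13)–(14) of [14]. The first factor is written there as $2^{(k-J)/2}\max_i a_i$, and is used in the proof as the largest absolute weight.

**This assertion cannot be proved as printed, because it fails in two ways.**

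* For standard normal noise, which [14] includes, $M_{J-1}$ and $M_{J-2}$ are both asymptotic to $\sqrt{2\log n}$. The printed thresholds for these levels differ by a factor $\sqrt2$, whatever the constant $\max_i a_i$.
* For every $\beta$, take the Haar wavelet and $k=\lfloor J/2\rfloor$. Then $\mu_k\to0$, while each $Z_{i,k}$ is asymptotically $N(0,\sigma^2)$.

The proof in [14] applies a theorem of Davis and Resnick [5] that needs a fixed filter and subexponential noise. The latter condition excludes $\beta\ge1$.

To state the correction, put
$$\gamma=\min(\beta,1),\qquad h_n=(\log n)^{2/\gamma-1}.$$
Let $\|w\|_*=\|w\|_\infty$ if $\beta\le1$. If $\beta>1$, let $q=\beta/(\beta-1)$, let $w^\pm$ be the positive and negative parts of $w$, and set
$$\|w\|_*=\max\{\|w^++\tau w^-\|_q,\ \|\tau w^++w^-\|_q\}.$$
For symmetric noise this is $\|w\|_q$. Define
$$\lambda_k=\|w_k\|_*\,(\log n/A)^{1/\beta}.$$

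**Theorem 1.** *Assume (1), (2), and, if $\beta>1$, (3). Let $\mathcal K_J$ be sets of levels with $\max_{k\in\mathcal K_J}d_k=o(h_n)$. Then*
$$\max_{k\in\mathcal K_J}\Big|\frac{M_k}{\lambda_k}-1\Big|\to0\quad\text{in probability}.$$
*For $\beta\le1$, $\lambda_k$ is exactly Wu's threshold (4).*

On these levels $\log n_k\sim\log n$ uniformly, so $n_k$ may replace $n$, as in Corollary 1 of [14].

The remaining results also assume that, for a constant $B$,
$$\|w_k\|_\infty^2\le B/d_k. \tag{5}$$
This is implicit in Wu's formula. It holds for the Haar wavelet and for Hölder continuous compactly supported wavelets [3, Section 3].

**Theorem 2.** *Assume (1), (2) and (5), and let $k=k(J)$.*

*(a) If $\liminf d_k/h_n>0$, then $P(M_k>(1+\eta)\mu_k)\to1$ for some $\eta>0$.*

*(b) If $d_k/h_n\to\infty$ and $k\to\infty$, then $M_k/(\sigma\sqrt{2\log n_k})\to1$ in probability.*

Theorem 1, together with part (a) applied along subsequences, shows that we have proved every valid case of the original assertion under our assumptions.

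**Corollary 1.** *Assume (1), (2), (5), and, if $\beta>1$, (3). Then $M_k/\mu_k\to1$ in probability along $k=k(J)$ if and only if $d_k=o(h_n)$ and $\|w_k\|_*/\|w_k\|_\infty\to1$.*

The statistical conclusions of [14] survive in the following form. Sums and quantifiers range over the detail coefficients.

**Theorem 3.** *Under the assumptions of Corollary 1, fix $\delta\in(0,1)$. There are $\kappa,C,C'>0$ with the following property. Let $\hat\theta$ be obtained by soft thresholding at $\Lambda_k=(1+\delta)\lambda_k$ when $Sd_k\le\kappa h_n$, and at $\Lambda_k=C\sqrt{\log n}$ otherwise. Then, uniformly in $\theta$,*
$$P\big(|\hat\theta_{i,k}|\le|\theta_{i,k}|\text{ for all }i,k\big)\to1,$$
$$E\|\hat\theta-\theta\|_2^2\le C'(\log n)^{\max(1,2/\beta)}\sum_{i,k}\min(\theta_{i,k}^2,\sigma^2)+o(1).$$

Sections 2 and 3 contain the entire proof of Theorem 1. Section 4 proves Theorem 2. Section 5 compares the argument with earlier ones, and the appendix proves Theorem 3.

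## 2. The tail of one coefficient

After multiplying the noise by $A^{1/\beta}$, we may assume $A=1$. Write $L=\log n$. In this section $w$ is a unit vector with $N$ nonzero entries, and
$$b=\|w\|_\infty\ge N^{-1/2},\qquad Z=\sum_t w_t\epsilon_t.$$
Sums run over the support of $w$. For $0<a<1$, (2) gives $V(a):=E\epsilon^2e^{a|\epsilon|^\gamma}<\infty$.

**Lemma 1.** *If $s,T>0$ and $sbT^{1-\gamma}\le a<1$, then for every $x>0$,*
$$P(|Z|>x)\le N\,P(|\epsilon|>T)+2\exp\{-sx+V(a)s^2/2\}.$$

*Proof.* Put $u=sw_t\epsilon_t$. We claim that
$$e^u\,\mathbf 1\{|\epsilon_t|\le T\}\le1+u+\tfrac12u^2e^{a|\epsilon_t|^\gamma}. \tag{6}$$
If $|\epsilon_t|\le T$, then $|u|\le a|\epsilon_t|^\gamma$, and (6) follows from Taylor's formula. Otherwise the left side is zero and the right side is at least $1+u+u^2/2>0$.

The right side has expectation $1+V(a)s^2w_t^2/2\le\exp\{V(a)s^2w_t^2/2\}$. Multiplying over $t$ gives
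$$E\big[e^{sZ};\ \max_t|\epsilon_t|\le T\big]\le e^{V(a)s^2/2}.$$
The same holds for $-Z$. Markov's inequality and a union bound finish the proof. ∎

**Lemma 2.** *For every $\delta\in(0,1)$ there are $c,\kappa\in(0,1)$ such that, for all large $n$ and all $w$ with $N\le\kappa h_n$, the number $\lambda=\|w\|_*L^{1/\beta}$ satisfies*
$$P(|Z|>(1+\delta)\lambda)\le n^{-1-c},\qquad P(|Z|>(1-\delta)\lambda)\ge n^{-1+c}.$$

### 2.1. Proof for $\beta\le1$

*Upper bound.* Apply Lemma 1 with
$$T=(1+\delta)L^{1/\beta},\qquad a=(1+\delta)^{-\beta/2},\qquad s=aT^{\beta-1}/b,\qquad x=bT=(1+\delta)\lambda.$$
Then $sx=(1+\delta)^{\beta/2}L$ and $s^2\le NL^{2-2/\beta}\le\kappa L$. Hence
$$P(|Z|>x)\le n^{-(1+\delta)^\beta+o(1)}+2n^{-(1+\delta)^{\beta/2}+\kappa V(a)/2}.$$
Both exponents are eventually below a constant less than $-1$ if $\kappa$ is small.

*Lower bound.* Replacing $w$ by $-w$ if necessary, assume $w_{t_0}=b$. The term $b\epsilon_{t_0}$ exceeds $(1-\delta/2)\lambda$ with probability $n^{-(1-\delta/2)^\beta+o(1)}$. The rest of $Z$ is independent of this term, centered, and of variance at most $\sigma^2$. Since $\lambda\ge N^{-1/2}L^{1/\beta}\ge\sqrt L$, Chebyshev's inequality shows that the rest exceeds $-\delta\lambda/2$ with probability at least $1/2$ for large $n$. Multiply the two probabilities. ∎

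### 2.2. Proof for $\beta>1$

Here $N\le\kappa L$. Put $v=w^++\tau w^-$. Fix $\eta>0$ so small that
$$(1+2\eta)(1+\eta)\le1+\delta,\qquad(1+\eta)(1-\delta/2)^\beta<1.$$

*Upper bound.* Let $\xi_t=\epsilon_t^+/(1+\eta)+\epsilon_t^-/(\tau+\eta)$. By (2) and (3), $G:=E\exp(\xi_t^\beta)<\infty$. We have $w_t\epsilon_t\le(v_t+\eta|w_t|)\xi_t$ and $\|w\|_q\le2\|w\|_*$. Hölder's inequality, applied to $w$ and to $-w$, therefore gives
$$|Z|\le(1+2\eta)\|w\|_*\Big(\sum_t\xi_t^\beta\Big)^{1/\beta}.$$
By Markov's inequality,
$$P(|Z|>(1+\delta)\lambda)\le P\Big(\sum_t\xi_t^\beta>(1+\eta)L\Big)\le G^Nn^{-1-\eta}\le n^{-1-\eta+\kappa\log G}.$$
Take $\kappa$ small.

*Lower bound.* We force the equality case of Hölder's inequality. Replacing $w$ by $-w$ if necessary, assume $\|v\|_q=\|w\|_*$. The numbers $g_t=(v_t/\|v\|_q)^{q-1}$ satisfy $\sum g_t^\beta=1$ and $\sum v_tg_t=\|w\|_*$.

By (2) and (3) there is $c_0\in(0,1)$ such that
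$$\min\{P(\epsilon\ge x),\,P(-\epsilon\ge\tau x)\}\ge c_0e^{-(1+\eta)x^\beta}\qquad(x\ge0).$$
When $\tau=0$, the second bound only uses $P(\epsilon\le0)>0$.

Put $u=(1-\delta/2)L^{1/\beta}$. Consider the event that $\epsilon_t\ge ug_t$ whenever $w_t>0$, and $-\epsilon_t\ge\tau ug_t$ whenever $w_t<0$. On this event $Z\ge u\|w\|_*>(1-\delta)\lambda$. Its probability is at least
$$c_0^Ne^{-(1+\eta)u^\beta}\ge n^{-(1+\eta)(1-\delta/2)^\beta-\kappa\log(1/c_0)}.$$
The exponent exceeds $-1$ if $\kappa$ is small. ∎

## 3. Thresholds on the fine levels

Write $p_k(x)=P(|Z_{0,k}|>x)$. The coefficients on level $k$ have a common distribution. The $\lfloor n_k/S\rfloor$ coefficients $Z_{0,k},Z_{S,k},Z_{2S,k},\dots$ involve disjoint sets of errors, so they are independent. Hence
$$P(M_k>x)\le n_kp_k(x),\qquad P(M_k\le x)\le\exp\{-\lfloor n_k/S\rfloor p_k(x)\}. \tag{7}$$

**Proof of Theorem 1.** Fix $\delta\in(0,1)$. For large $J$, Lemma 2 applies to every $w_k$ with $k\in\mathcal K_J$, and $n_k\ge n/h_n=n^{1-o(1)}$. There are fewer than $n$ coefficients and at most $J$ levels. So (7) gives
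$$P\Big(\max_{k\in\mathcal K_J}|M_k/\lambda_k-1|>\delta\Big)\le n^{-c}+J\exp\{-n^{c-o(1)}\}\to0.\qquad∎$$

## 4. Thresholds on the coarse levels

We use the Berry–Esseen inequality [12, Theorem 5.4]. If $X_t$ are independent and centered with total variance $1$, then
$$\sup_x\Big|P\Big(\sum X_t>x\Big)-\bar\Phi(x)\Big|\le C_{\mathrm{BE}}\sum E|X_t|^3,$$
where $\bar\Phi$ is the standard normal tail and $C_{\mathrm{BE}}$ is an absolute constant.

**Lemma 3.** *There is a constant $C_0$, depending only on the noise, with the following property. Let $\|v\|_\infty\le b$ and $\|v\|_2^2\ge1-b^2$, and let $r\ge1$ be an integer with $rb^2\le1/4$. Then for $u>0$,*
$$P\Big(\sum_tv_t\epsilon_t>u\sigma\sqrt{r(1-2rb^2)}\Big)\ge\big(\bar\Phi(u)-C_0b\sqrt r\big)_+^{\,r}.$$

*Proof.* Put $m=1/r-2b^2\ge1/(2r)$. Collect indices into a group until its sum of $v_t^2$ first reaches $m$, and repeat. Each group uses less than $m+b^2$, and $r(m+b^2)\le1-b^2$, so $r$ groups can be formed. Add any unused indices to the last group.

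By the Berry–Esseen inequality, each group sum exceeds $u\sigma\sqrt m$ with probability at least $\bar\Phi(u)-C_0b\sqrt r$. The group sums are independent, and $r\sqrt m=\sqrt{r(1-2rb^2)}$. ∎

**Proof of Theorem 2.** Write $b=\|w_k\|_\infty$.

(a) By (5), $b^2\le C_1/h_n$ for some $C_1$. Hence $b^2\le C_1/L$ and $\mu_k^2\le C_1L$.

Along those $J$ with $d_k>L^{3/\beta}$, (5) gives $b\le\mu_k\to0$. The Berry–Esseen inequality then gives $p_k(2\mu_k)\to1$, which suffices.

Along the other $J$ we have $n_k=n^{1-o(1)}$. Assume, as we may, that $w_k(t_0)=b$, and fix a small $\rho>0$. The term $b\epsilon_{t_0}$ exceeds $(1-\rho)^{1/\beta}\mu_k$ with probability $n^{-1+\rho+o(1)}$.

Apply Lemma 3 to the other terms, with $u=1$ and $r=\lfloor\rho L/4\rfloor$. Since $rb^2\le C_1\rho/4$ and $\bar\Phi(1)>e^{-2}$, for small $\rho$ their sum exceeds $\sigma\sqrt{r/2}$ with probability at least $e^{-2r}\ge n^{-\rho/2}$. For large $n$ we have $\sigma\sqrt{r/2}\ge c_1\sqrt\rho\,\mu_k$, where $c_1=\sigma/(4\sqrt{C_1})$. Thus
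$$p_k\Big(\big[(1-\rho)^{1/\beta}+c_1\sqrt\rho\,\big]\mu_k\Big)\ge n^{-1+\rho/2+o(1)}.$$
The bracket exceeds $1$ for small $\rho$. Now apply (7).

(b) Fix $\delta\in(0,1)$, and put $\ell=\log n_k\to\infty$ and $T=(3L)^{1/\beta}$. By (2) and (5), uniformly over all levels,
$$n\,P(|\epsilon|>T)=n^{-2+o(1)},\qquad bT^{1-\gamma}=O\big(L^{-1/2}\sqrt{h_n/d_k}\big). \tag{8}$$
By dominated convergence, choose $a$ with $V(a)\le(1+\delta)\sigma^2$. By (8), Lemma 1 applies for large $J$ with $s=\sqrt{2\ell}/\sigma$. It gives
$$p_k\big((1+\delta)\sigma\sqrt{2\ell}\big)\le n^{-2+o(1)}+2n_k^{-1-\delta}.$$

For the lower bound, fix $u$ so large that $\bar\Phi(u)>e^{-(1+\delta)u^2/2}$, and take $r=\lfloor2(1-\delta)\ell/u^2\rfloor$. Then $rb^2\to0$, and Lemma 3 gives, for large $J$,
$$p_k\big((1-\delta)\sigma\sqrt{2\ell}\big)\ge e^{-(1+\delta)u^2r/2}\ge n_k^{-1+\delta^2}.$$
The two bounds in (7) finish the proof. ∎

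## 5. Discussion

### 5.1. Earlier proofs

For a fixed filter, the first-order size of the maximum is already contained, under stronger tail assumptions, in the work of Rootzén [13] and Davis and Resnick [5]. In particular, the role of the $\ell^q$ norm for $\beta>1$ is due to Rootzén. Those papers obtain limit laws and point process convergence, which Theorem 1 does not provide. A threshold stated up to a factor $1+o(1)$ needs only the logarithm of one tail probability, and this is the main saving here. The use of Hölder's inequality for light Weibull tails is a familiar device; see Asmussen et al. [1] for such sums.

For $\beta<1$, the one-large-term principle and the location of the change to Gaussian behavior go back to Nagaev [10]. Gantert, Ramanan and Rembart [8] treat nonnegative weights. The shortest earlier proof known to us is that of Brosset et al. [4, Section 5], for equal weights.

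Section 2.1 uses the same truncation, exponential tilt and lower bound strategy as [4, 8]. Both of those papers split the truncated moment generating function into ranges and integrate by parts. The single Taylor bound (6) replaces that work, and it also handles signed weights and $\beta=1$.

Theorem 2(b) is the expected Gaussian behavior on coarse levels; compare [3, 11]. The deduction of Theorem 3 from a bound on the noise follows Donoho [6].

### 5.2. The transition levels

When $d_k$ is of the exact order $h_n$, Theorem 2(a) shows that (4) is too small, and Theorem 3 supplies a sufficient threshold. We do not determine the optimal constant there. For equal weights and $\beta<1$, the corresponding tail asymptotics are in [4].

### 5.3. The risk bound

Theorem 3 differs from the bound printed in [14] in two respects, and both are needed.

* The ideal risk vanishes at $\theta=0$, while the risk of thresholding unbounded noise does not. So an additive term is necessary.
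* By Theorem 2(b), a threshold that removes pure noise on level $\lfloor J/2\rfloor$ is at least of order $\sqrt{\log n}$. One very large coefficient then has squared bias at least of order $\log n$. So for $\beta>2$ such thresholds cannot achieve the factor $(\log n)^{2/\beta}$.

## 6. Appendix

**Proof of Theorem 3.** Take $\kappa$ and $c$ from Lemma 2. On levels with $Sd_k\le\kappa h_n$, that lemma gives $p_k(\Lambda_k)\le n^{-1-c}$.

On the other levels, (8) allows us to apply Lemma 1 with $a=1/2$, $T=(3L)^{1/\beta}$, and $s$ a fixed small multiple of $\sqrt L$. For large $C$ this gives $p_k(C\sqrt L)\le n^{-2+o(1)}$. Thus, for large $n$, the bound $p_k(\Lambda_k)\le n^{-1-c}$ holds on every level. With probability at least $1-n^{-c}$, therefore, $|Z_{i,k}|\le\Lambda_k$ for all $i,k$.

If $|z|\le\Lambda$, the soft-thresholded value $\hat\theta$ of $\theta+z$ lies between $0$ and $\theta$, and within $2\Lambda$ of $\theta$. This proves the first assertion.

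Soft thresholding is 1-Lipschitz. Clipping an arbitrary $z$ to $[-\Lambda,\Lambda]$ therefore gives
$$(\hat\theta-\theta)^2\le2\min(\theta^2,4\Lambda^2)+2z^2\mathbf 1\{|z|>\Lambda\}. \tag{9}$$
We have $\|w_k\|_*\le1$ for $\beta\le2$. For $\beta>2$ we have $\|w_k\|_*\le(Sd_k)^{1/2-1/\beta}$, which is at most $L^{1/2-1/\beta}$ on the fine levels. So $\Lambda_k^2=O(L^{\max(1,2/\beta)})$ on all levels, and the first term of (9) sums to the stated multiple of the ideal risk.

For the second term, fix $p>1$ with $(1+c)(1-1/p)>1$. The Marcinkiewicz–Zygmund inequality and Minkowski's inequality give $E|Z_{i,k}|^{2p}\le C_pE|\epsilon|^{2p}$, because $\|w_k\|_2=1$. By Hölder's inequality,
$$\sum_{i,k}E\,Z_{i,k}^2\mathbf 1\{|Z_{i,k}|>\Lambda_k\}=O\big(n^{1-(1+c)(1-1/p)}\big)=o(1).\qquad∎$$

## References

[1] Asmussen, S., Hashorva, E., Laub, P. J. and Taimre, T. (2017) Tail asymptotics of light-tailed Weibull-like sums. arXiv:1712.04070.

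[2] Averkamp, R. and Houdré, C. (2003) Wavelet thresholding for non-necessarily Gaussian noise: idealism. *Ann. Statist.* **31**, 110–151.

[3] Averkamp, R. and Houdré, C. (2005) Wavelet thresholding for nonnecessarily Gaussian noise: functionality. *Ann. Statist.* **33**, 2164–2193.

[4] Brosset, F., Klein, T., Lagnoux, A. and Petit, P. (2021) Large deviations at the transition for sums of Weibull-like random variables. arXiv:2007.08164.

[5] Davis, R. and Resnick, S. (1988) Extremes of moving averages of random variables from the domain of attraction of the double exponential distribution. *Stochastic Process. Appl.* **30**, 41–68.

[6] Donoho, D. L. (1995) De-noising by soft-thresholding. *IEEE Trans. Inform. Theory* **41**, 613–627.

[7] Donoho, D. L. and Johnstone, I. M. (1994) Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81**, 425–455.

[8] Gantert, N., Ramanan, K. and Rembart, F. (2014) Large deviations for weighted sums of stretched exponential random variables. arXiv:1401.4577.

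[9] Gao, H. (1993) Choice of thresholds for wavelet estimation of the log spectrum. Technical report, Stanford University.

[10] Nagaev, A. V. (1969) Integral limit theorems taking large deviations into account when Cramér's condition does not hold, I and II. *Theory Probab. Appl.* **14**.

[11] Neumann, M. H. and von Sachs, R. (1995) Wavelet thresholding: beyond the Gaussian i.i.d. situation. *Lect. Notes Statist.* **103**, 301–329.

[12] Petrov, V. V. (1995) *Limit Theorems of Probability Theory.* Oxford University Press.

[13] Rootzén, H. (1986) Extreme value theory for moving average processes. *Ann. Probab.* **14**, 612–652.

[14] Wu, Y. (1999) Wavelet estimation for nonparametric regression: beyond Gaussian noise II. Technical Report 99-03, Department of Statistics, Purdue University.
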